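# Optimality and Consistency of Recursive Least Squares with Self-Tuning Forgetting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal law is constructed for the forgetting factor of recursive least squares with $n$ parameters. Its cumulative squared prediction error, saturated at the noise level, is bounded for every parameter trajectory and without persistent excitation. Up to additive logarithmic terms, this error is within a dimension-independent factor of the error of the best windup-free forgetting sequence chosen in hindsight, and within a factor $O(n)$ of the error of the best sequence of matrix gains. If the parameters stop changing, then the total forgetting is almost surely finite, and the estimate is strongly consistent under the Lai–Wei condition. An example with abruptly changing parameters shows that no causal predictor improves on the order $n$.

## 1 Introduction

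Recursive least squares (RLS) follows changing parameters by discarding old data, at the price of greater sensitivity to noise. Bruce, Goel, and Bernstein [1] formulate RLS with variable-rate forgetting (VRF), in which a factor $\beta_k$ is selected at each step. For deterministic $\beta_k\ge1$ and persistent regressors, they show that VRF is consistent if $\prod_k\beta_k$ is finite, and inconsistent if $\beta_k$ is a constant greater than one. Their example computes $\beta_k$ from noisy residuals, a case that this analysis does not cover. The underlying question is whether a data-driven $\beta_k$ can do as well as a designer who knows how the parameters will change.

Many data-driven laws have been proposed, including [2,3], and [4] adapts the forgetting through a bank of filters. Adaptation of a step size in a stationary environment is analyzed in [5]. In online learning, [6,7] aggregate over grids of constant forgetting factors, with guarantees on every subinterval in [6]. The bounds of [8–10] are stated in terms of the total variation of the parameters, and [10] attains the minimax dependence on horizon and dimension up to logarithmic factors. Sliding windows are selected adaptively in [11]. Several of these works allow adversarial outputs, which the present paper does not. To our knowledge, none of them gives a constant-factor comparison, trajectory by trajectory, with all time-varying forgetting sequences or all gain sequences.

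The present paper gives such a comparison for a law called *self-tuning forgetting* (STF). The first contribution is Theorem 1, which compares STF with every random-walk Kalman filter whose process-noise covariances are chosen in hindsight. The second is Theorem 2, which compares STF with the bias and variance of every gain sequence and every forgetting sequence. No factor $\log T$ is paid for adaptation over a horizon $T$. The third is Theorem 3, which establishes consistency and allows closed-loop regressors. Finally, Theorem 4 gives a finite implementation, and Theorem 5 shows that the dependence on $n$ is optimal. The constants are large and have not been optimized.

The construction uses exponential weighting and fixed share [12], geometric restarts [13], and the principle from model selection that short descriptions remove logarithmic penalties [14]. The new ingredients are a comparison between VRF and an arbitrary Kalman filter (Lemma 1), a short description of forgetting times (Lemma 2), and a reduction from arbitrary gains to Kalman filters (Lemma 4).

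We write $\|x\|_A^2\triangleq x^{\rm T}Ax$ and $\ell(x)\triangleq\min\{1,\|x\|^2\}$, so that $\ell(x+y)\le2\ell(x)+2\ell(y)$. Symmetric matrices are ordered by positive semidefiniteness. A sum without limits runs over $k=0,\dots,T-1$. The symbol $C$ denotes an absolute constant that may change between occurrences. For $\delta\in(0,1)$, let $\kappa\triangleq\log(4/\delta)$.

## 2 Problem Formulation

Let $(\mathcal F_k)_{k\ge0}$ be a filtration. For all $k\ge0$, let $\phi_k\in\mathbb R^{p\times n}$ and $f_k\in\mathbb R^p$ be $\mathcal F_k$-measurable, and let $y_k=f_k+\nu_k$, where $\nu_k$ is $\mathcal F_{k+1}$-measurable and
$$\mathbb E[e^{u^{\rm T}\nu_k}\mid\mathcal F_k]\le e^{\|u\|^2/2},\qquad u\in\mathbb R^p.\tag{1}$$
Only $\phi_k$ and $y_k$ are observed. The main case is $f_k=\phi_k\vartheta_k$, where $\vartheta_k$ is an arbitrary parameter trajectory. Condition (1) means that the data have been scaled by a known bound on the noise level. It covers Gaussian white noise and bounded martingale differences. The regressors may depend on past outputs.

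Fix $\theta_0\in\mathbb R^n$ and a positive-definite $P_0$. A *filter* is a recursion
$$L_k=P_k+Q_k,\qquad P_{k+1}^{-1}=L_k^{-1}+\phi_k^{\rm T}\phi_k,\qquad\theta_{k+1}=\theta_k+P_{k+1}\phi_k^{\rm T}(y_k-\phi_k\theta_k),\tag{2}$$
where $Q_k\ge0$. This is the Kalman filter for a random walk with covariances $Q_k$. VRF is the case $L_k=\beta_kP_k$ with $\beta_k\ge1$, for which we define $\rho_k\triangleq\beta_0\cdots\beta_k$.

For each filter, define
$$H_k\triangleq\phi_kL_k\phi_k^{\rm T},\quad N_k\triangleq(I+H_k)^{-1},\quad\gamma_k\triangleq\log\det(I+H_k),\quad\Gamma_T\triangleq\sum\gamma_k.$$
Let $\bar\theta_k$ be given by (2) with the same realized $\phi_k,Q_k$ and with $f_k$ in place of $y_k$. Define
$$z_k\triangleq\theta_k-\bar\theta_k,\qquad a_k\triangleq\|f_k-\phi_k\bar\theta_k\|_{N_k}^2,\qquad\zeta_k\triangleq\|\phi_kz_k\|_{N_k}^2.$$
Superscripts distinguish different filters. The quantities
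$$A_k\triangleq P_0^{-1}+\sum_{i<k}\phi_i^{\rm T}\phi_i,\qquad\Delta_k\triangleq\log\det(P_0A_k)$$
do not depend on the filter. Performance is measured by
$$E_T\triangleq\sum\ell(f_k-\phi_k\theta_k).$$
If $\|f_k\|\le F$, then the predictions projected onto the ball of radius $F$ have total squared error at most $\max\{1,4F^2\}E_T$. Section 7 shows that saturation cannot be dropped in general.

The benchmark is the class of all recursions
$$\hat\theta_{k+1}=\hat\theta_k+K_k(y_k-\phi_k\hat\theta_k),\qquad\hat\theta_0=\theta_0,\qquad K_k\in\mathbb R^{n\times p}.\tag{3}$$
It contains gradient algorithms, all filters (2), directional forgetting, and covariance resetting. Hold the realized $\phi_k,f_k,K_k$ fixed, and run (3) with fresh white noise of covariance $I$. With $\mathbb E'$ denoting expectation over this noise, define
$$B_T\triangleq\sum\|f_k-\phi_k\mathbb E'\hat\theta_k\|^2,\qquad V_T\triangleq\sum\mathbb E'\|\phi_k(\hat\theta_k-\mathbb E'\hat\theta_k)\|^2.$$
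If $\phi_k,f_k,K_k$ are deterministic and $\nu_k$ is standard Gaussian, then $B_T+V_T$ is the actual cumulative mean-square error of (3).

## 3 RLS with Self-Tuning Forgetting

STF forgets in proportion to its disagreement with a bank of auxiliary VRF filters. A *letter* is a pair of integers $(j,m)$ with $j\ge0$ and $1\le m\le2^j$. A *word* $w$ is a finite, possibly empty, sequence of letters, and its weight is
$$\pi_w\triangleq\tfrac12\prod_{(j,m)\text{ in }w}4^{-j-1}.$$
The factors $4^{-j-1}$ sum to $1/2$ over all letters, and thus $\sum_w\pi_w=1$.

Each word defines a VRF filter equipped with a clock that starts at zero. At step $k$, the clock advances by
$$h_k\triangleq\min\{1,\lambda_{\max}(\phi_kP_k^w\phi_k^{\rm T})\}.$$
If the first unused letter is $(j,m)$ and the clock is now at least $m2^{-j}$, then the filter *fires*: it sets $\beta_k^w=2^j$, uses up the letter, and resets the clock to zero. Otherwise $\beta_k^w=1$. The empty word gives RLS without forgetting.

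Define probability weights on words by
$$q_k^w\propto\pi_w\exp\Big(-\sum_{i<k}\big[\tfrac18\|y_i-\phi_i\theta_i^w\|_{N_i^w}^2+\tfrac14\gamma_i^w\big]\Big).$$
STF is the VRF filter defined by
$$x_k\triangleq\sum_wq_k^w\,\ell(\phi_k\theta_k^w-\phi_k\theta_k),\qquad X_k\triangleq\sum_{i<k}x_i,\qquad\log\rho_k\triangleq\frac1{20n}\max_{0\le i\le k}(X_i-100\Delta_i).\tag{4}$$
This law is causal and depends on neither $T$ nor $\delta$. Since $\Delta_k$ is nondecreasing,
$$\beta_0=1,\qquad0\le20n\log\beta_{k+1}\le x_k\le1.\tag{5}$$

For a reference filter, marked by $*$, define
$$\mu_k\triangleq\lambda_{\max}\big((P_k^*)^{-1}L_k^*\big),\qquad D_T\triangleq\sum(a_k^*+n\log\mu_k).$$
If the reference is a VRF filter, then $\mu_k=\beta_k^*$.

**Theorem 1.** *With probability at least $1-\delta$, STF satisfies*
$$E_T\le C(D_T+\Delta_T+\kappa)\tag{6}$$
*simultaneously for all $T\ge1$ and all sequences $Q_k^*\ge0$, including sequences that depend on the entire sample path.*

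Three lemmas prepare the proof. The first two are deterministic. With $a_{-1}^*\triangleq0$, define
$$d_k\triangleq\log\mu_k+\log(1+a_{k-1}^*/n),\qquad G_k\triangleq d_0+\dots+d_k.$$

**Lemma 1.** *For a VRF filter, define $v_{-1}\triangleq1$ and $v_k\triangleq\max\{1,e^{d_k}v_{k-1}/\beta_k\}$. Then*
$$\sum a_k/v_k\le\sum a_k^*,\tag{7}$$
$$a_k\le2a_k^*+2v_k(n+a_k^*)\min\{1,\lambda_{\max}(H_k)\}.\tag{8}$$

**Proof.** We construct $c_k\in[0,n]$ such that, for all $\theta$,
$$\|\theta-\bar\theta_k\|_{L_k^{-1}}^2\le v_k\big(c_k+\|\theta-\bar\theta_k^*\|_{(L_k^*)^{-1}}^2\big).\tag{9}$$
Since $L_0^*\le\mu_0P_0$, this holds for $k=0$ with $c_0=0$.

Suppose that (9) holds at step $k$. Add $\|f_k-\phi_k\theta\|^2$ to the left side and $v_k$ times this quantity to the right side. Applying (A1) to both filters gives
$$\|\theta-\bar\theta_{k+1}\|_{P_{k+1}^{-1}}^2\le v_k\big(c'+\|\theta-\bar\theta_{k+1}^*\|_{(P_{k+1}^*)^{-1}}^2\big),\qquad c'\triangleq c_k+a_k^*-a_k/v_k.$$
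Setting $\theta=\bar\theta_{k+1}^*$ shows that $c'\ge0$. Let $c_{k+1}\triangleq\min\{n,c'\}$. Since $c'\le n+a_k^*$, we have $c'\le(1+a_k^*/n)c_{k+1}$. Also, $(P_{k+1}^*)^{-1}\le\mu_{k+1}(L_{k+1}^*)^{-1}$. Division by $\beta_{k+1}$ now gives (9) at step $k+1$. Summing $a_k/v_k\le a_k^*+c_k-c_{k+1}$ proves (7).

Next, (A1) for the reference at $\theta=\bar\theta_{k+1}^*$ gives
$$\|\bar\theta_{k+1}^*-\bar\theta_k^*\|_{(L_k^*)^{-1}}^2+\|f_k-\phi_k\bar\theta_{k+1}^*\|^2=a_k^*.\tag{10}$$
Hence (9) implies $\|\bar\theta_{k+1}^*-\bar\theta_k\|_{L_k^{-1}}^2\le v_k(n+a_k^*)$. Splitting $f_k-\phi_k\bar\theta_k$ at $\phi_k\bar\theta_{k+1}^*$ and using (A4) proves (8). $\square$

**Lemma 2.** *Let $g\triangleq\lfloor G_{T-1}/\log2\rfloor$. There is a word $w$ whose entries $j$ sum to at most $g$, which has at most $g+\frac32\Gamma_T^w$ letters, and which satisfies*
$$\Gamma_T^w\le ng+\Delta_T,\qquad\sum a_k^w\le8\sum a_k^*+4ng.$$

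**Proof.** We construct the word while running its filter. Let $g_k\triangleq\lfloor G_k/\log2\rfloor$. At step $k<T$, let $j_k\triangleq g_k-g_s$, where $s$ is the previous firing step, with $g_s=0$ if there is none. Let $\tau$ be the clock reading before step $k$.

Fire if $(\tau,\tau+h_k]$ contains a multiple of $2^{-j_k}$. In that case, append the letter $(j_k,m)$, where $m2^{-j_k}$ is the least such multiple. The clock cannot reach $1$ without a firing, so $\tau<1$ and $1\le m\le2^{j_k}$. Since $\tau<m2^{-j_k}$, the filter defined by the resulting word fires at exactly these steps.

The entries $j$ telescope to at most $g$, and (A3) bounds $\Gamma_T^w$. At most $g$ letters have $j\ge1$. Each letter with $j=0$ requires a clock advance of at least $1$, and $h_k\le\gamma_k^w/\log2$. This bounds the number of letters.

Apply Lemma 1 to this filter. Since $\rho_k^w\le e^{G_k}$, we have $v_k=e^{G_k}/\rho_k^w$. If the filter fires at step $k$, or if $j_k=0$, then $v_k<2$. By (7), these steps contribute at most $2\sum a_k^*$.

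At each remaining step, $\beta_k^w=1$ and $v_k<2^{j_k+1}$. Group these steps by the value of $g_k$, which gives at most $g$ groups. The steps in a group are consecutive and share one value $j$ of $j_k$. During them the clock passes no multiple of $2^{-j}$, and so it advances by less than $2^{-j}$. Thus $v_kh_k$ sums to at most $2$ over each group. By (8), $a_k^w\le6a_k^*+2nv_kh_k$ at these steps, and their contribution is at most $6\sum a_k^*+4ng$. $\square$

Define the error of the bank by $\hat\ell_k\triangleq\sum_wq_k^w\ell(f_k-\phi_k\theta_k^w)$ and $\hat E_T\triangleq\sum\hat\ell_k$. Let $\kappa_w\triangleq\kappa+\log(1/\pi_w)$.

**Lemma 3.** *With probability at least $1-\delta$, the following hold for all $T$ and all words $w$, where (11) refers to STF:*
$$2\|z_T\|_{P_T^{-1}}^2+\sum\zeta_k\le2\Gamma_T+16\kappa,\tag{11}$$
$$\hat E_T\le6\sum a_k^w+15\Gamma_T^w+119\kappa_w.\tag{12}$$

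**Proof.** We use Ville's inequality: a nonnegative supermartingale starting at $1$ ever exceeds $e^t$ with probability at most $e^{-t}$. Let $\xi_k$ be as in Lemma A.2.

Identity (A1) for $(z_k,\nu_k)$ at $\theta=0$ gives
$$\|z_{k+1}\|_{P_{k+1}^{-1}}^2\le\|z_k\|_{P_k^{-1}}^2-\xi_k(-\phi_kz_k).$$
By Lemma A.2, $\exp\big(\frac18\|z_T\|_{P_T^{-1}}^2+\frac1{16}\sum\zeta_k-\frac18\Gamma_T\big)$ is a supermartingale. Hence (11) fails with probability at most $\delta/4$. The same argument and a union bound show that, except with probability $\delta/4$,
$$\sum\zeta_k^w\le2\Gamma_T^w+16\kappa_w\quad\text{for all }T,w.\tag{13}$$

Let $b_k^w\triangleq f_k-\phi_k\theta_k^w$. The second inequality of Lemma A.2 similarly gives, except with probability $\delta/4$,
$$\tfrac18\sum\xi_k^w(b_k^w)\le\tfrac5{32}\sum\|b_k^w\|_{N_k^w}^2+\kappa_w\quad\text{for all }T,w.\tag{14}$$

Define
$$W_T\triangleq\sum_w\pi_w\exp\Big(-\sum\big[\tfrac18\xi_k^w(b_k^w)+\tfrac14\gamma_k^w\big]\Big).$$
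The normalized terms of $W_k$ are the weights $q_k^w$. Lemma A.2, (A4), and the inequality $e^{-t/16}\le1-t/17$ on $[0,1]$ imply
$$\mathbb E[W_{k+1}/W_k\mid\mathcal F_k]\le\sum_wq_k^we^{-\ell(b_k^w)/16}\le e^{-\hat\ell_k/17}.$$
Thus, except with probability $\delta/4$, we have $\hat E_T/17\le\kappa-\log W_T$ for all $T$. Bound $W_T$ below by a single term, and use (13), (14), and $\|b_k^w\|_{N_k^w}^2\le2a_k^w+2\zeta_k^w$. This yields
$$\hat E_T/17\le\tfrac5{16}\sum a_k^w+\tfrac78\Gamma_T^w+7\kappa_w,$$
which implies (12). $\square$

**Proof of Theorem 1.** We work on the event of Lemma 3. By (A4),
$$x_k\le2\hat\ell_k+2\ell(f_k-\phi_k\theta_k)\le2\hat\ell_k+4a_k+4\zeta_k+2\gamma_k.$$
Sum this over an arbitrary set $\mathcal I\subseteq\{0,\dots,T-1\}$ and apply (11). By (A3) and (4), the resulting term $10\Gamma_T$ is at most $10\Delta_T+X_T/2$. Therefore
$$X_T\le2\sum_{k\notin\mathcal I}x_k+8\sum_{k\in\mathcal I}a_k+4\hat E_T+20\Delta_T+128\kappa,\tag{15}$$
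where the complement is taken in $\{0,\dots,T-1\}$.

Fix $T$ and the reference filter. Since $D_T$ does not involve $Q_T^*$, we may set $Q_T^*=0$, so that $nG_T\le D_T$. Apply Lemma 1 to STF and let $\mathcal I\triangleq\{k<T:v_k\le2\}$. Then (7) gives $\sum_{k\in\mathcal I}a_k\le2D_T$.

For $k\notin\mathcal I$, we have $v_k>2>\beta_{k+1}$, and so $v_{k+1}=e^{d_{k+1}}v_k/\beta_{k+1}$. For all other $k$, $v_{k+1}\le e^{d_{k+1}}v_k$. Since $v_T\ge1$,
$$\sum_{k\notin\mathcal I}\log\beta_{k+1}\le G_T\le D_T/n.$$
By (4) and (5), the numbers $x_k-20n\log\beta_{k+1}$ are nonnegative and sum to at most $100\Delta_T$. Hence $\sum_{k\notin\mathcal I}x_k\le20D_T+100\Delta_T$. Since $E_T\le2X_T+2\hat E_T$, it follows from (15) that
$$E_T\le C(D_T+\Delta_T+\hat E_T+\kappa).\tag{16}$$

Finally, $ng\le\frac32D_T$. For the word of Lemma 2, each of $\sum a_k^w$, $\Gamma_T^w$, and $\log(1/\pi_w)$ is thus at most $C(1+D_T+\Delta_T)$. Combining (12) and (16) proves (6). $\square$

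## 4 Optimality of STF

For a gain sequence in (3), define
$$\Lambda_T\triangleq n\log\Big(1+\frac1n\sum\operatorname{tr}K_k^{\rm T}A_{k+1}K_k\Big).$$
If the gains and regressors grow at most polynomially, then $\Lambda_T$ and $\Delta_T$ are $O(n\log T)$.

**Theorem 2.** *On the event of Theorem 1, the following statements hold for all $T\ge1$.*

*i) For every gain sequence,*
$$E_T\le C(B_T+nV_T+n\Lambda_T+\Delta_T+\kappa).\tag{17}$$

*ii) Consider any VRF filter, marked by $\circ$, with gains $K_k=P_{k+1}^\circ\phi_k^{\rm T}$. Let $\chi\triangleq1+\max_{k<T}\log(1+\lambda_{\max}(H_k^\circ))$. Then*
$$E_T\le C\big(B_T+\chi(V_T+\Lambda_T+\Delta_T)+\max\{0,\log\det(P_0^{-1}P_T^\circ)\}+\kappa\big).\tag{18}$$

The next lemma replaces arbitrary gains with a Kalman filter. It rests on the fact that the sensitivity matrix of (3) has determinant one, which is a finite-horizon form of Bode's integral (compare [15]).

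**Lemma 4.** *Given $(K_k)$, let $Q_0^*=0$ and $Q_{k+1}^*=K_kK_k^{\rm T}$, and define $\sigma_k\triangleq\log\det((P_k^*)^{-1}L_k^*)$. Then*
$$\sum a_k^*\le2B_T,\qquad\Gamma_T^*\le2V_T+\Delta_T,\qquad\sum_{k=0}^T\sigma_k\le2V_T+\Lambda_T.$$

**Proof.** Stack $f_k$ and $\phi_k$, for $k<T$, into $f$ and $\Phi$. Let $M$ be the block matrix with $M_{ki}=\phi_kK_i$ for $i<k$ and zero blocks elsewhere. The random-walk model of the reference filter has output covariance
$$\Sigma\triangleq I+MM^{\rm T}+\Phi P_0\Phi^{\rm T}.$$
The Kalman filter computes the block triangular factorization of $\Sigma$, with innovation covariances $I+H_k^*$ [16, Ch. 9]. Thus
$$\Gamma_T^*=\log\det\Sigma,\qquad\sum a_k^*=\|f-\Phi\theta_0\|_{\Sigma^{-1}}^2.$$

The stacked residual of (3) is $S(y-\Phi\theta_0)$, where $S\triangleq(I+M)^{-1}$. With $Y\triangleq SM=I-S$, it follows that
$$B_T=\|S(f-\Phi\theta_0)\|^2,\qquad V_T=\operatorname{tr}YY^{\rm T}.$$
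The first claim follows from $(I+M)(I+M)^{\rm T}\le2\Sigma$.

Since $Y$ is strictly lower triangular, $\det S=1$ and $\operatorname{tr}Y=0$. Hence
$$\log\det(I+MM^{\rm T})=\log\det(SS^{\rm T}+YY^{\rm T})\le\operatorname{tr}(SS^{\rm T}+YY^{\rm T}-I)=2V_T.$$
For $U,U'\ge0$, we have $\det(I+U+U')\le\det(I+U)\det(I+U')$. Since $\log\det(I+\Phi P_0\Phi^{\rm T})=\Delta_T$, the second claim follows.

By (A2) and the second claim, $\sum_{k=0}^T\sigma_k\le2V_T+\log\det(A_TL_T^*)$. Since $A_k\ge(L_k^*)^{-1}$ and $P_{k+1}^*\le L_k^*$,
$$\operatorname{tr}A_{k+1}P_{k+1}^*=n+\operatorname{tr}\big[(A_k-(L_k^*)^{-1})P_{k+1}^*\big]\le\operatorname{tr}A_kL_k^*.$$
Therefore $\operatorname{tr}A_TL_T^*\le n+\sum\operatorname{tr}K_k^{\rm T}A_{k+1}K_k$. The arithmetic–geometric mean inequality gives $\log\det(A_TL_T^*)\le\Lambda_T$. $\square$

**Proof of Theorem 2.** To prove *i*), use the reference filter of Lemma 4. Since $\log\mu_k\le\sigma_k$, we have $D_T\le2B_T+2nV_T+n\Lambda_T$, and Theorem 1 applies.

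To prove *ii*), use the VRF filter itself as the reference in Theorem 1. By (A2),
$$D_T\le B_T+n\log\rho_{T-1}^\circ=B_T+\Gamma_T^\circ+\log\det(P_0^{-1}P_T^\circ).$$
Now $\phi_kK_k=I-N_k^\circ$ is symmetric with eigenvalues in $[0,1)$. The inequalities $\log(1+h)\le(1+\log(1+h))\frac h{1+h}$ for $h\ge0$ and $t\le\log(1+2t)$ for $t\in[0,1]$ give
$$\gamma_k^\circ\le\chi\log\det(I+2\phi_kK_k).$$
Let $*$ mark the filter that Lemma 4 associates with these gains. Completing the square gives
$$2\phi_kK_k\le K_k^{\rm T}(P_{k+1}^*)^{-1}K_k+\phi_kP_{k+1}^*\phi_k^{\rm T}.$$
Hence $\gamma_k^\circ\le\chi(\sigma_{k+1}+\gamma_k^*)$, and Lemma 4 yields $\Gamma_T^\circ\le\chi(4V_T+\Lambda_T+\Delta_T)$. $\square$

**Corollary 1.** *Let $c\ge1$, and assume that $\phi_kP_0\phi_k^{\rm T}\le cI$ for all $k$. On the event of Theorem 1, for all $T\ge1$,*
$$E_T\le C_c\Big(\inf_{\beta^\circ}(B_T+V_T)+n\log(1+T)+\kappa\Big),$$
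*where $C_c$ depends only on $c$, and the infimum is over all forgetting sequences that are windup-free in the sense that $L_k^\circ\le cP_0$ for all $k<T$.*

**Proof.** We have $H_k^\circ\le c^2I$, $P_{k+1}^\circ\le cP_0$, and $A_T\le(1+cT)P_0^{-1}$. Thus
$$\operatorname{tr}K_k^{\rm T}A_{k+1}K_k\le c(1+cT)\operatorname{tr}P_{k+1}^\circ\phi_k^{\rm T}\phi_k\le c(1+cT)n.$$
Substitute these bounds into (18). $\square$

Since STF does not depend on $\delta$, integration over $\delta$ gives the corresponding bounds in expectation. For example, suppose that the regressors are deterministic, the noise is standard Gaussian, and $\vartheta_k$ is an independent Gaussian random walk with mean $\theta_0$ and unknown, time-varying covariances. The optimal causal predictor is a Kalman filter of the form (3). By (17), STF is within a factor $Cn$ of this optimum, up to the additive terms.

## 5 Consistency of STF

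The following result applies, in particular, when the parameters change only finitely many times.

**Theorem 3.** *Let $\theta\in\mathbb R^n$. Almost surely on the event $\sum_{k\ge0}\|f_k-\phi_k\theta\|^2<\infty$, STF has the following properties.*

*i) $\prod_{k\ge0}\beta_k<\infty$.*

*ii) If $\Delta_k\to\infty$, then $\beta_k=1$ for all sufficiently large $k$.*

*iii) $\|\theta_k-\theta\|^2=O\big((1+\Delta_k)/\lambda_{\min}(A_k)\big)$.*

**Proof.** Almost surely, (11) and (12) hold for some finite $\kappa$. For every filter, summing (A1) gives
$$\|\theta-\bar\theta_T\|_{P_T^{-1}}^2+\sum a_k\le\|\theta-\theta_0\|_{P_0^{-1}}^2+\sum\|f_k-\phi_k\theta\|^2=O(1).\tag{19}$$
The empty word has $\Gamma_T^w=\Delta_T$, and so (12) gives $\hat E_T\le15\Delta_T+O(1)$. Taking $\mathcal I=\{0,\dots,T-1\}$ in (15), we obtain $X_T\le80\Delta_T+O(1)$. Thus $X_T-100\Delta_T$ is bounded above, and it tends to $-\infty$ if $\Delta_T\to\infty$. In view of (4), this proves *i*) and *ii*).

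Let $\rho_\infty\triangleq\prod_{k\ge0}\beta_k$. Then (2) gives $A_T\le\rho_\infty P_T^{-1}$, and (A3) gives $\Gamma_T\le\Delta_T+O(1)$. By (11) and (19), $\|\theta_T-\theta\|_{A_T}^2=O(1+\Delta_T)$, which proves *iii*). $\square$

Consequently, $\theta_k\to\theta$ almost surely if $\lambda_{\min}(A_k)\to\infty$ and $\log\lambda_{\max}(A_k)=o(\lambda_{\min}(A_k))$. This is the condition, and *iii*) is the rate, that Lai and Wei [17] obtain for least squares without forgetting.

## 6 Finite Implementation of STF

The bank in (4) is countably infinite. Under polynomial growth bounds, it can be replaced with a finite bank.

**Theorem 4.** *Fix $T\ge2$ and $r\ge1$, let $\omega\triangleq\log(2T^{r+2})$, and let $J\in[1,\omega]$ be an integer. Assume that $\phi_kP_0\phi_k^{\rm T}\le T^rI$ for all $k<T$. There is a version of STF that runs at most $(Cn\omega/J)^{J+2}$ auxiliary filters at each step and, with probability at least $1-\delta$, satisfies*
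$$E_T\le C\big((\omega/J)^2D_T+n\omega^2/J+\kappa\big)$$
*for all reference filters such that $L_k^*\le T^rP_0$ for all $k<T$.*

**Proof.** Let $\mathcal W$ be the set of words that have at most $6n\omega$ letters and whose entries $j$ sum to at most $J$. Then
$$|\mathcal W|\le2^J\binom{\lfloor6n\omega\rfloor+J+1}{J+1}\le(Cn\omega/J)^{J+1},\qquad\log|\mathcal W|\le Cn\omega.$$

A *run* is the filter of a word in $\mathcal W$, started at some step $s$ from $(\theta_0,e^\omega P_0)$. If $s>0$ and $2^{iJ}$ is the largest power of $2^J$ that divides $s$, then the run expires at the next multiple of $2^{(i+1)J}$. Runs with $s=0$ do not expire. At each step, at most $2^{J+1}\omega/J$ starting times have live runs, which gives the stated number of filters.

In (4), replace words with *chains* of successive runs, and let $\pi$ be the distribution of the following random chain. A run begins at step $0$. At each later step, a new run begins with probability $1$ if the current run expires, and with probability $1/T$ otherwise. Each new word is uniform on $\mathcal W$. A chain of $m$ runs then has $\log(1/\pi)\le Cmn\omega$.

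Because this distribution is Markov, the total weight of the chains occupying each live run can be updated recursively, and (4) needs only these totals. A restart sets $z_k$ to zero, so Lemma 3 and (16) remain valid for chains.

Since $E_T\le T$, we may assume that $D_T\le T$. Cut the horizon into intervals on which $\lfloor G_k/(J\log2)\rfloor$ is constant. Start a run at the beginning of each interval and at each subsequent expiration. Every expiration increases $i$, so the number of pieces satisfies
$$m\le\frac{2\omega}J\Big(1+\frac{3D_T}{2nJ}\Big).$$

Consider a piece that begins at step $s$. By (10) and the Cauchy–Schwarz inequality, $\|\bar\theta_s^*-\theta_0\|_{P_0^{-1}}^2\le T^{r+2}$. Hence, for all $\theta$,
$$e^{-\omega}\|\theta-\theta_0\|_{P_0^{-1}}^2\le1+\|\theta-\bar\theta_s^*\|_{(L_s^*)^{-1}}^2.$$
This is (9) with $v_s=c_s=1$. The proofs of Lemmas 1 and 2 therefore apply on the piece, with $G_k-G_s$ in place of $G_k$ and with $1$ added to the right side of (7).

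On the piece, $g\le J$, and the analogue of $\Delta_T$ is at most $n\log(1+e^\omega T^{r+1})\le2n\omega$. The resulting word has $\Gamma^w\le3n\omega$ and thus belongs to $\mathcal W$. Summing the bounds of Lemma 2 over the pieces and using (12) gives $\hat E_T\le C(D_T+mn\omega+\kappa)$. Since $\Delta_T\le n\omega$, the result follows from (16). $\square$

Fix $n$, $r$, and $\eta>0$. For sufficiently small $\varepsilon>0$, the choice $J=\lceil\varepsilon\omega\rceil$ uses $O(T^\eta)$ filters, and the factor multiplying $D_T$ remains independent of $T$. The choice $J=1$ uses $O((n\omega)^3)$ filters at the price of a factor $\omega^2$. The reference filter of Lemma 4 satisfies the growth assumption whenever the gains are polynomially bounded.

## 7 Example: Abruptly Changing Parameters

Let $n\ge2$, $p=1$, $\theta_0=0$, and $P_0=I$, and let $\nu_k$ be standard Gaussian white noise. Let $\phi_k$ cycle through the coordinate rows $e_1^{\rm T},\dots,e_n^{\rm T}$, so that the regressor is persistent. One cycle is a *sweep*, and $m\triangleq\lceil e^n\rceil$ sweeps form a *block*.

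**Theorem 5.** *Let $T$ be a multiple of $nm$. For every causal predictor $\hat f_k$, there are deterministic parameters $\vartheta_k$, constant on blocks, and deterministic gains $K_k$, with $\|\vartheta_k\|^2\le2$ and $\|K_k\|^2\le2$, such that*
$$\mathbb E\sum\ell(\phi_k\vartheta_k-\hat f_k)\ge\frac{T\log m}{288\,m},\qquad B_T+V_T\le\frac{248\,T\log m}{nm}.$$

Here $\Delta_T$ and $\Lambda_T$ are $o(T)$. Hence no causal predictor satisfies (17) with $o(n)(B_T+V_T)$ in place of $B_T+nV_T$.

**Proof.** Choose the parameters at random. The first coordinate alternates between $1$ and $0$ from block to block, starting at $1$. In each block, the other coordinates are drawn independently and uniformly from $[0,n^{-1/2}]$. We prove the first bound on average and the second for every draw.

Consider a coordinate $i\ge2$ that has been measured $t\ge n$ times in the current block. All of the information about it is in the sample mean, whose error has the density $\varphi_t$ of $\mathcal N(0,1/t)$. The probability that a prediction lies within $\varepsilon$ of this coordinate is at most
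$$2\varepsilon\sqrt n\int_{\mathbb R}\max_{0\le u\le n^{-1/2}}\varphi_t(y-u)\,dy=2\varepsilon\big(\sqrt n+\sqrt{t/(2\pi)}\big)\le3\varepsilon\sqrt t.$$
Taking $\varepsilon=1/(6\sqrt t)$ shows that the expected loss is at least $1/(72t)$. Sum over $n\le t<m$ and $i\ge2$. Since $m\ge n^2$, the expected loss per block is at least $n\log m/288$.

To construct the gains, let $u$ be the parameter jump at the start of a block, divided by its first coordinate. The first jump is measured from $0$. Then $u_1=1$ and $|u_i|\le n^{-1/2}$ for $i\ge2$. In sweep $t=1,\dots,m$, use the gain $u/t$ for the regressor $e_1^{\rm T}$, and the gain $e_i/m$ for the regressor $e_i^{\rm T}$ with $i\ge2$.

Let $\tilde\theta$ be the error of (3), with subscripts now denoting coordinates. After the first update of sweep $t$, $\tilde\theta_1$ is the mean of $t$ noise samples. For $i\ge2$, the quantity $\eta_i\triangleq\tilde\theta_i-u_i\tilde\theta_1$ is affected by neither the jump nor the updates along $u$. Its own update is
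$$\eta_i\leftarrow(1-1/m)\eta_i+(\nu-u_i\tilde\theta_1)/m.$$

Within a block, the forcing terms contribute at most
$$m^{-1/2}+\frac1m\sum_{t=1}^mt^{-1/2}\le3m^{-1/2}$$
to the root-mean-square value of $\eta_i$. The change of $u$ between blocks contributes at most $2m^{-1/2}$. Since $8/e+5<8$, induction shows that this value is at most $8m^{-1/2}$ at the start of each block and at most $11m^{-1/2}$ throughout.

The mean-square prediction errors for the first coordinate sum to at most $3+\log m$ per block. For $i\ge2$, the mean-square error in sweep $t$ is at most $242/m+2/(nt)$. The total per block is therefore at most $3\log m+242n+5\le248\log m$. $\square$

Finally, the saturation in $E_T$ is necessary. Let $n=2$ and $\vartheta=[1\ \ {\pm1}]^{\rm T}$, and take $\phi_k=[2^k\ \ 0]$ for $k<T-1$ and $\phi_{T-1}=[0\ \ 2^{T-1}]$. The gains $K_k=2^{-k}\vartheta$ give $\hat\theta_{k+1}=(1+2^{-k}\nu_k)\vartheta$ for $k<T-1$, so the right side of (17) is $O(T)$. The data before the last step carry no information about the sign. Thus, for one of the two signs, every causal predictor has unsaturated mean-square error at least $4^{T-1}$. $\diamond$

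## A Lemmas

The following facts are standard and are proved for completeness.

**Lemma A.1.** *Every filter satisfies $L_k^{-1}\le P_k^{-1}\le A_k$ and, for all $\theta\in\mathbb R^n$,*
$$\|\theta-\theta_k\|_{L_k^{-1}}^2+\|y_k-\phi_k\theta\|^2=\|\theta-\theta_{k+1}\|_{P_{k+1}^{-1}}^2+\|y_k-\phi_k\theta_k\|_{N_k}^2.\tag{A1}$$
*The same identity holds with $(\bar\theta_k,f_k)$ or $(z_k,\nu_k)$ in place of $(\theta_k,y_k)$. Moreover,*
$$\sum\log\det(P_k^{-1}L_k)=\Gamma_T+\log\det(P_0^{-1}P_T),\tag{A2}$$
*and thus every VRF filter satisfies*
$$\Gamma_T\le n\log\rho_{T-1}+\Delta_T.\tag{A3}$$
*Finally, for all $b\in\mathbb R^p$ and $u\in\mathbb R^n$,*
$$\ell(b)\le\|b\|_{N_k}^2+\gamma_k,\qquad\|\phi_ku\|_{N_k}^2\le\min\{1,\lambda_{\max}(H_k)\}\|u\|_{L_k^{-1}}^2.\tag{A4}$$

**Proof.** The matrix inequalities follow by induction, and (A1) follows by completing the square. Summing $\log\det L_k-\log\det P_{k+1}=\gamma_k$ gives (A2), and $P_T^{-1}\le A_T$ then gives (A3). With $h\triangleq\lambda_{\max}(H_k)$, we have $\ell(b)\le(\|b\|^2+h)/(1+h)\le\|b\|_{N_k}^2+\gamma_k$. The last inequality holds because the squared spectral norm of $N_k^{1/2}\phi_kL_k^{1/2}$ is $h/(1+h)$. $\square$

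**Lemma A.2.** *Let $N_k$ and $b\in\mathbb R^p$ be $\mathcal F_k$-measurable, and define $\xi_k(b)\triangleq\|b+\nu_k\|_{N_k}^2-\|\nu_k\|^2$. Then*
$$\mathbb E[e^{-\xi_k(b)/8}\mid\mathcal F_k]\le\exp\big(\tfrac18\gamma_k-\tfrac1{16}\|b\|_{N_k}^2\big),\qquad\mathbb E[e^{\xi_k(b)/8}\mid\mathcal F_k]\le\exp\big(\tfrac5{32}\|b\|_{N_k}^2\big).$$

**Proof.** Omit the index and the conditioning, and write
$$\xi(b)=\|b\|_N^2+2b^{\rm T}N\nu-\|\nu\|_{I-N}^2.$$
Dropping the last term and using (1) with $N^2\le N$ proves the second inequality.

Let $u\sim\mathcal N(0,(I-N)/2)$ be independent of $\nu$. By (1),
$$\mathbb Ee^{\|\nu\|_{I-N}^2/4}=\mathbb Ee^{u^{\rm T}\nu}\le\mathbb Ee^{\|u\|^2/2}=\det\big(\tfrac12(I+N)\big)^{-1/2}\le e^{\gamma/4}.$$
Also, $\mathbb Ee^{-b^{\rm T}N\nu/2}\le e^{\|b\|_N^2/8}$. The Cauchy–Schwarz inequality now gives the first inequality. $\square$
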